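# Frequency Response Design for Uncertain Systems: Controllers of Linear Order under a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a controller must be to meet pointwise specifications on a closed loop response. Suppose the response depends affinely on $d$ stable parameters through rational data of order $n$, and some choice of the parameters gives a response of norm at most one. We show that, for every $\beta>0$, parameters of order at most $c(d,\beta)\,n\,\varepsilon^{-2d-\beta}$ give a response whose values in the right half plane lie within $\varepsilon$ of the original range. No convexity is assumed, and the constant does not depend on the coefficients of the data. Some examples require order $c(d)\,n\,\varepsilon^{-2d}$, so neither the factor $n$ nor the exponent $2d$ can be improved. For a robustly stabilized interval plant with a fixed bound on the closed loop vertex gains, a controller of order $O(n)$ preserves robust stability and, to any fixed accuracy, the index of strict positive realness. Applications to $\mu$-synthesis and robust absolute stability, under similar margins, are also given.

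## 1 Introduction

Kharitonov's theorem [1] decides the stability of an interval polynomial by four tests, whatever its degree and coefficients. Similar results hold for positive realness and the circle criterion [3]. Wang [4] proved a pointwise version: the least real part of an interval transfer function at one frequency, when positive, is attained at one of twelve vertices. He also obtained a vertex index of strict positive realness, and from it a sector of absolute stability.

These results analyze a given loop, and less is known about design. Sixteen vertex plants suffice for first order controllers [5]. The robustly stabilizing controllers of all orders have a convex parametrization [6], but it is infinite dimensional. One would like to know at which order the search may stop. For a single $H_\infty$ constraint the plant order suffices [7], but this is special. The order of a stable stabilizing controller cannot be bounded in terms of the plant order alone [8]. Robust strictly positive real synthesis may have no solution of the same degree as the data [9]. For $\mu$-synthesis, an analytic theory exists only in particular cases [10].

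In this paper we bound the order for every pointwise specification that is met with a margin. Theorem 1 gives the bound $c(d,\beta)\,n\,\varepsilon^{-2d-\beta}$, where $\varepsilon$ is the margin relative to the norm of the response and $d$ is the number of entries of the Youla parameter. The specification may be nonconvex, and the poles and zeros of the data may be arbitrarily close to one another or to the imaginary axis. Theorem 2 gives the lower bound $c(d)\,n\,\varepsilon^{-2d}$ in the same class of problems. We know of no earlier bound for general nonconvex specifications that is linear in $n$ and independent of the coefficients. Section 4 applies Theorem 1 to interval plants under a bound on the vertex gains, using the pointwise vertex description as in [4], and to $\mu$-synthesis.

Design as the selection of an analytic function with values in given sets is studied in [11]. Our proof builds a nearly analytic function and corrects it, as in the proof of the corona theorem [13]. It then uses a theorem of Pekarskii [12] on rational approximation. The main new step is Lemma 7, which controls the cost of the arbitrarily wide frequency ranges between groups of poles.

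## 2 Preliminaries

Let $\mathbb C_+$ be the open right half plane; its closure includes $\infty$. A rational function is *stable* if it has no pole in this closure. A function is *real* if $F(\bar s)=\overline{F(s)}$. Vectors carry the Euclidean norm and matrices the operator norm. The degree of a stable rational vector is the degree of its least common denominator.

Let $K^m(s)$ and $K^n(s)$, $m\le n$, be real interval polynomials, where every member of $K^n(s)$ has degree $n\ge1$. Their Kharitonov polynomials are denoted by $g_{ik}$ and $f_{ik}$, $i,k=1,2$.

**Lemma 1** [2]. For every real $\omega$, $K^m(j\omega)$ is the convex hull of the four points $g_{ik}(j\omega)$, and $K^n(j\omega)$ is the convex hull of the four points $f_{ik}(j\omega)$.

For a real Hurwitz polynomial $D$, let $\mathcal R_D$ be the space of complex proper rational functions with denominator $D$. Define the pseudometric

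$$\rho_D(s,s')=\sup\{|r(s)-r(s')| : r\in\mathcal R_D,\ \|r\|_\infty\le1\}.$$

If a matrix $\Theta$ has entries in $\mathcal R_D$, then by considering $u^*\Theta v$ for unit vectors $u,v$ we get

$$\|\Theta(s)-\Theta(s')\|\le\rho_D(s,s')\,\|\Theta\|_\infty. \tag{1}$$

Until the end of the proof of Theorem 1 we also use the variable $\zeta=js=x+jy$, which ranges over the upper half plane $\mathbb H$. Real functions then satisfy $F(-\bar\zeta)=\overline{F(\zeta)}$.

Fix $d\ge1$ and $0<\beta<1$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $\beta$. The number $\eta>0$ is sufficiently small in terms of $d$ and $\beta$, and

$$\Lambda=\lceil\log(1/\eta)\rceil,\qquad L=\lceil2+2/\beta\rceil .$$

A density on $\mathbb H$ has *Carleson norm* at most $\eta$ if its integral over every half disc of radius $t$ centred on $\mathbb R$ is at most $\eta t$.

**Lemma 2.**

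1) [13] If $\sigma\ge0$ has Carleson norm at most $\eta$, then $\iint|k|\sigma\lesssim\eta\|k\|_1$ for all $k\in H^1(\mathbb H)$.

2) [13, 14] For $F\in L^\infty(\mathbb R)$, $\operatorname{dist}(F,H^\infty)=\sup\{|\int Fk|:k\in H^1,\ \|k\|_1\le1\}$. If $F$ is rational of degree $N$, the distance is attained by a rational function of degree at most $N$.

3) [12] If $F$ is analytic in the unit disc and $F'\in H^1$, then for every $N\ge1$ there is a rational $R$ of degree at most $N$ with $|F-R|\lesssim\|F'\|_1/N$ on the closed disc.

**Lemma 3.** Let $G$ be Lipschitz on $\overline{\mathbb H}$ and constant outside a bounded set. Suppose that $y|\bar\partial G|\le\eta$ and that $|\bar\partial G|$ has Carleson norm at most $\eta$. Then $\operatorname{dist}(G|_{\mathbb R},H^\infty)\lesssim\eta$. Moreover, every stable rational $h$ satisfies

$$\sup_{\mathbb H}|G-h|\le\sup_{\mathbb R}|G-h|+O(\eta).$$

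*Proof.* For $k\in H^1$ smooth up to the boundary, Green's formula gives $\int Gk\,dx=2j\iint k\,\bar\partial G$. Such $k$ are dense, so the first claim follows from Lemma 2.

By the Cauchy–Pompeiu formula, $G(\zeta)$ differs from the Poisson integral of $G|_{\mathbb R}$ by at most

$$\frac1\pi\iint_{\mathbb H}\frac{2y\,|\bar\partial G(\xi)|}{|\xi-\zeta|\,|\xi-\bar\zeta|}\,dA(\xi).$$

The disc $|\xi-\zeta|<y/2$ contributes $O(\eta)$, by the pointwise bound. Outside it the kernel is $\lesssim y/|\xi-\bar\zeta|^2$, the modulus of an $H^1$ function of norm $\pi$, so Lemma 2 again gives $O(\eta)$. Since $h$ is its own Poisson integral, the second claim follows. ∎

Fix a real, compactly supported orthonormal wavelet $\psi$ of class $C^L$ that is orthogonal to polynomials of degree less than $L$ [16]. For a dyadic interval $I$ with left endpoint $x_I$, put

$$\psi_I(x)=\psi\Big(\frac{x-x_I}{|I|}\Big),\qquad c_I(F)=\frac1{|I|}\int F\psi_I .$$

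We write $tI$ for the concentric dilate of $I$ by $t$. Let $I^*$ be a fixed dilate that contains both $I$ and the support of $\psi_I$. The next lemma is a form of the Besov space estimates of Peller and Pekarskii [12, 14].

**Lemma 4.** Let $F$ be continuous on $\mathbb R$ and constant outside a bounded set. Suppose $N=\sum_I(|c_I(F)|/\eta)^\beta$ is finite. Then some rational $R$ of degree $O(N+1)$ satisfies $|F-R|\lesssim\eta$ on $\mathbb R$.

*Proof.* Transfer functions to the unit circle by a Möbius map. For analytic $F_1,F_2$ put $\|F_1+\overline{F_2}\|_*=\|F_1'\|_1+\|F_2'\|_1$. This seminorm is a sum of two curve lengths, so it is invariant under translations and dilations of the line.

The Fourier coefficients of the transferred $\psi$ are $O(|k|^{-L})$. Hence $\|\psi_I\|_*\lesssim1$, and each $\psi_I$ is within $O(m^{2-L})$, in this seminorm, of a rational function of degree at most $2m$.

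The series $F=F(\infty)+\sum c_I\psi_I$ converges absolutely. Approximate each term with $|c_I|\ge\eta$ using $m=\lceil(|c_I|/\eta)^\beta\rceil$, and drop the other terms. The total degree is $O(N)$. Each term leaves an error $\lesssim\eta(|c_I|/\eta)^\beta$, so the remainder has seminorm $O(\eta N)$. Apply part 3 of Lemma 2 to its two analytic parts. ∎

**Lemma 5.** Let $D$ have degree $n\ge1$. There is a finite set $E=-E\subset\mathbb R$, with $2\le|E|\lesssim n$, such that every $r\in\mathcal R_D$ with $\|r\|_\infty\le1$ has the following properties.

1) Let $\ell_0(x)$ be the distance from $x$ to the second nearest point of $E$. Then $|r'(x+jy)|\lesssim1/\ell_0(x)$ for $y\ge0$.

2) Suppose $x_0$ is real and $E$ has no point with $R^-<|x-x_0|<R^+$. Then, for some constant $r_0$ and all $\zeta\in\mathbb H$,
$$|r(\zeta)-r_0|\lesssim \frac{R^-}{|\zeta-x_0|}+\frac{|\zeta-x_0|}{R^+}.$$

*Proof.* Let the zeros of $D$ correspond to the points $\bar\zeta_k$, where $y_k=\Im\zeta_k>0$. The even measure

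$$d\nu=\sum_k\frac{y_k}{|x-\zeta_k|^2}\,dx$$

has mass $\pi n$. The mass of an interval is the sum of the angles it subtends at the $\zeta_k$. Choose a symmetric $E$ that cuts $\mathbb R$ into $O(n)$ intervals, each of mass at most a small absolute constant $\nu_0$.

Dividing $r$ by the Blaschke product with zeros $\zeta_k$, and using the maximum principle in the lower half plane, gives

$$\log|r(\zeta)|\le\sum_k\frac{2|y|\,y_k}{|\zeta-\bar\zeta_k|^2},\qquad y<0. \tag{2}$$

For 1), let $t=\ell_0(x)$. The interval $(x-t,x+t)$ has mass at most $2\nu_0$, so no $\zeta_k$ lies within distance $t$ of $x$. It follows that $\sum ty_k|x-\zeta_k|^{-2}\lesssim\nu_0$. By (2), $|r|\lesssim1$ on the full disc $|\zeta-x|\le t/2$. Cauchy's estimate proves 1) for $y\le t/4$. For larger $y$, use $|r'|\le1/y$.

For 2), translate so that $x_0=0$, and let $4R^-\le t\le R^+/4$. The set $J=\{t/4<|x|<4t\}$ has mass at most $2\nu_0$. It subtends an angle bounded below at every point of $\mathbb H$ with modulus in $[t/2,2t]$, so no $\zeta_k$ has such a modulus. Thus $|\zeta-\bar\zeta_k|\gtrsim|x-\zeta_k|$ whenever $|\zeta|=t$ and $x\in J$, and the sum in (2) is $O(\nu(J))$.

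So $r$ is analytic and $O(1)$ on the full annulus $4R^-\le|\zeta|\le R^+/4$. Its Laurent series gives the estimate for $8R^-\le|\zeta|\le R^+/8$. Elsewhere the estimate is trivial. ∎

Call $Y\subset E$ a *cluster* if $|Y|\ge2$ and $\operatorname{dist}(Y,E\setminus Y)\ge e^{40\Lambda}\operatorname{diam}Y$. Let $x_Y$ be the midpoint of its convex hull, and put

$$R_Y^-=\operatorname{diam}Y,\qquad R_Y^+=\tfrac13\operatorname{dist}(Y,E\setminus Y).$$

The set $E$ itself is a cluster, and $R_E^+$ may be any finite number exceeding $e^{40\Lambda}R_E^-$. The *neck* of $Y$ is the half annulus

$$\mathcal A_Y=\{\zeta\in\mathbb H:R_Y^-<|\zeta-x_Y|<R_Y^+\}.$$

Call a dyadic interval $I$ *large* if $10I^*$ contains two points of $E$, and *small* otherwise.

**Lemma 6.**

1) There are fewer than $|E|$ clusters, and their necks are disjoint.

2) The density equal to $|\zeta-x_Y|^{-1}$ on each $\mathcal A_Y$, and to zero elsewhere, has Carleson norm $O(1)$.

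3) For all but $O(\Lambda|E|)$ large intervals $I$, there is a cluster $Y$ with $\operatorname{dist}(x_Y,I)\lesssim|I|$ and $R_Y^-\le e^{-22\Lambda}|I|$, such that either $Y=E$ or $R_Y^+\ge e^{19\Lambda}|I|$.

*Proof.* 1) If two clusters overlapped without being nested, each would have at least $e^{40\Lambda}$ times the diameter of the other. So clusters are nested or disjoint, and there are fewer than $|E|$ of them. Disjoint clusters have disjoint outer discs. If $Y\subsetneq Y'$, the outer disc of $Y$ lies within $\frac56R_{Y'}^-$ of $x_{Y'}$.

2) Fix a half disc with centre $x$ and radius $t$. One neck contributes $O(\min(t,R_Y^+))$. For the necks that meet the half disc and have $R_Y^+\le t$, the intervals $(x_Y+R_Y^+/2,\,x_Y+R_Y^+)$ are disjoint and lie within $3t$ of $x$. Their radii therefore sum to $O(t)$. Each other neck that meets the half disc occupies area $\gtrsim t^2$ within $3t$ of $x$, so there are $O(1)$ of these.

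3) Call a large $I$ exceptional if $Y=E\cap e^{20\Lambda}I$ has diameter greater than $e^{-22\Lambda}|I|$. If $I$ is not exceptional, then $Y$ lies within $O(|I|)$ of $I$, and $\operatorname{dist}(Y,E\setminus Y)\ge e^{20\Lambda}|I|/3$. Thus $Y$ is the required cluster.

To count the exceptional intervals, let $E_k=E$ for very negative $k$, and let $E_k$ be a maximal $2^k$-separated subset of $E_{k-1}$. Every point of $E$ is within $2^{k+1}$ of $E_k$. Put $P=40\Lambda$.

To an exceptional $I$ of length $2^k$ assign a point $x\in E_k$ within $O(2^k)$ of $I$. Each $x$ is assigned $O(1)$ times at this scale. There are two points of $E_{k-P}$ at distance less than $2^{k+P-1}$ from $x$. Either $x\in E_{k-P}\setminus E_{k+P}$, or $x\in E_{k+P}$. In the second case one of these two points lies outside $E_{k+P}$, and it determines $x$ as its nearest point in $E_{k+P}$.

So there are $O(|E_{k-P}|-|E_{k+P}|)$ exceptional intervals of length $2^k$. The sum over $k$ telescopes to $O(P|E|)$. ∎

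The substitution $\zeta=x_Y+je^\lambda$ maps the strip $\Sigma=\{|\Im\lambda|<\pi/2\}$ onto $\mathbb H$, and a neck becomes a rectangle. Its length cannot be bounded in terms of $n$. The next lemma simplifies a function on such a rectangle at a cost independent of the length.

**Lemma 7.** Let $q:\Sigma\to\mathbb C^{d+1}$ be analytic with $|q|\le1$, and let $a<b$. Suppose $q([a,b])$ meets at most $N$ closed cubes of the standard grid of side $\eta$, where $N\ge1/\eta$. Put

$$\Sigma'=\{\lambda\in\Sigma:a-17\Lambda\le\Re\lambda\le b+17\Lambda\}.$$

There is a smooth $\hat q$ on $\Sigma$, with $|\hat q|\le1$ and $\hat q=q$ outside $\Sigma'$, that has the following properties.

1) $|\nabla^m\hat q|\lesssim\operatorname{dist}(\lambda,\partial\Sigma)^{-m}$ for $1\le m\le L$.

2) If $\lambda\in\Sigma'$ and $\operatorname{dist}(\lambda,\partial\Sigma)\ge\eta^3$, then $|\bar\partial\hat q(\lambda)|\lesssim\eta$, and $\hat q(\lambda)$ is within $O(\eta)$ of $q(\Sigma')$.

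3) For the integers $k\in[a,b-1]$ there are numbers $V_k\in\{0\}\cup[1,\infty)$ such that $|\nabla^m\hat q|\lesssim V_k^m$ on $k\le\Re\lambda\le k+1$ for $1\le m\le L$, and
$$\sum_kV_k\lesssim\eta^{-\beta}\Lambda^2N.$$

4) If $q(\bar\lambda)=\overline{q(\lambda)}$, the same holds for $\hat q$.

*Proof. Step 1: erasing loops.* We define intervals $[a_i,b_i]$, called runs, starting from $a_0=-\infty$. Let $b_i$ be the first $t\in[\max(a_i,a),b]$ for which some cube contains both $q(t)$ and a point of $q([t+4\Lambda,b])$. Let $a_{i+1}$ be the last time in $[a,b]$ at which $q$ lies in this cube. If there is no such $t$, put $b_i=+\infty$ and stop.

No cube is used twice, so there are at most $N+1$ runs. Also

$$a_{i+1}-b_i\ge4\Lambda,\qquad|q(a_{i+1})-q(b_i)|\lesssim\eta. \tag{3}$$

Cut the sets $(a_i,b_i)\cap(a,b)$ at the integers into open pieces $J$. Since $q(J)$ is connected, it meets $\gtrsim1+\operatorname{diam}q(J)/\eta$ cubes. By the choice of $b_i$, two times in these pieces at which $q$ lies in the same cube differ by less than $4\Lambda$. Each cube is thus met by $O(\Lambda)$ pieces, and

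$$\sum_J\big(1+\operatorname{diam}q(J)/\eta\big)\lesssim\Lambda N. \tag{4}$$

Define

$$\kappa_i(\lambda)=\log\frac{e^\lambda+e^{a_i}}{1+e^{\lambda-b_i}},\qquad q_i=q\circ\kappa_i .$$

As a function of $e^\lambda$, the fraction maps $\mathbb C_+$ onto the disc with diameter $[e^{a_i},e^{b_i}]$, which may degenerate to a half plane or a point. So $\kappa_i$ maps $\Sigma$ into the part of $\Sigma$ over the $i$th run. On $\mathbb R$ it is nondecreasing and 1-Lipschitz, and $|\kappa_i(t)-t|\le\log2$ on the run. The formula also gives, throughout $\Sigma$,

$$|q_i(\lambda)-q(b_i)|\lesssim e^{b_i-\Re\lambda},\qquad|q_i(\lambda)-q(a_i)|\lesssim e^{\Re\lambda-a_i} \tag{5}$$

for the finite endpoints.

*Step 2: moving the boundary inward.* Let

$$o_{ik}=\operatorname{diam}q_i([k,k+1]),\qquad w_{ik}=\eta^{-\beta}(1+o_{ik}/\eta).$$

Choose $\tau=\tau(\beta)\in(0,1)$ so that the harmonic measure of $[0,1]$ in $\Sigma\setminus[0,1]$ is at least $1-\beta$ within distance $\tau$ of $[0,1]$. Apply the two constants theorem to $q_i-q_i(k)$, and then Cauchy's estimate. This gives

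$$|q_i'|\lesssim o_{ik}^{1-\beta}\le\eta\,w_{ik}\quad\text{within distance }\tau/2\text{ of }[k,k+1]. \tag{6}$$

With $\chi(\lambda)=1/\cosh(\lambda/4)$, put

$$w_i(\lambda)=\sum_{k\in\mathbb Z}w_{ik}\chi(\lambda-k)+\eta^{-4}\chi(\lambda-a+16\Lambda)+\eta^{-4}\chi(\lambda-b-16\Lambda).$$

For $|\Im\lambda|\le\pi$ we have $|\arg\chi|\le\pi/4$ and $|\chi|\asymp e^{-|\Re\lambda|/4}$. Hence $w_i$ is analytic there, and

$$|\arg w_i|\le\pi/4,\qquad|w_i(\lambda)|\asymp w_i(\lfloor\Re\lambda\rfloor)\ge\eta^{-\beta}.$$

By Cauchy's estimate, the derivatives of $1/w_i$ up to order $L$ are $O(1/|w_i|)$ on $\Sigma$.

Let $\sigma$ be smooth and odd, with $|\sigma|\le1$ and $\sigma=1$ on $[\tau/4,\infty)$. Set

$$\varphi_i(\lambda)=\lambda-\frac{j\,\sigma(\Im\lambda)}{w_i(\lambda)},\qquad G_i=q_i\circ\varphi_i .$$

Then $\varphi_i$ maps $\Sigma$ into itself, and

$$\operatorname{dist}(\varphi_i(\lambda),\partial\Sigma)\gtrsim\operatorname{dist}(\lambda,\partial\Sigma)+1/|w_i(\lambda)|.$$

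Consequently

$$|\nabla^mG_i|\lesssim\big(\operatorname{dist}(\lambda,\partial\Sigma)+1/|w_i|\big)^{-m},\qquad 1\le m\le L. \tag{7}$$

The map $\varphi_i$ is analytic except on $|\Im\lambda|\le\tau/4$, where $|\bar\partial\varphi_i|\lesssim1/|w_i|$. By (6), $|\bar\partial G_i|\lesssim\eta$ everywhere.

*Step 3: gluing.* We pass from one function to another by convex combinations, with smooth cutoffs in $\Re\lambda$ over intervals of length one. From left to right, $\hat q$ passes

- from $q$ to $G_0$ over $[a-16\Lambda-1,\,a-16\Lambda]$;
- in each gap, from $G_i$ to the constant $q(b_i)$ over $[b_i+\Lambda,\,b_i+\Lambda+1]$, and from this constant to $G_{i+1}$ over $[a_{i+1}-\Lambda-1,\,a_{i+1}-\Lambda]$;
- from the last $G_i$ to $q$ over $[b+16\Lambda,\,b+16\Lambda+1]$.

In a gap, the two functions being joined differ by $O(\eta)$, by (3) and (5). In the two end transitions, $|\kappa_i(\varphi_i(\lambda))-\lambda|\lesssim\eta^4$. There the two functions differ by $O(\eta)$ wherever $\operatorname{dist}(\lambda,\partial\Sigma)\ge\eta^3$. Also, $\kappa_i(\varphi_i(\lambda))\in\Sigma'$ wherever $G_i$ is used. This proves 2). Property 1) follows from (7), and every step preserves the symmetry in 4).

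For 3), put $V_k=w_i(k)$ if $G_i$ is used over $[k,k+1]$, and $V_k=0$ if no $G_i$ is used there. Let $Z_i$ be the set of integers of the first kind for the index $i$. They lie in $[a,b]$ and within $2\Lambda$ of the $i$th run.

In $\sum_{k\in Z_i}w_i(k)$, the two terms with factor $\eta^{-4}$ contribute $O(1)$. Since $w_{ik}\le3\eta^{-1-\beta}$, the weights with index farther than $4\Lambda$ from $Z_i$ contribute $O(\eta^{-\beta})$. Therefore

$$\sum_kV_k\lesssim\eta^{-\beta}\Big(N+\sum_i\ \sum_{\operatorname{dist}(k,Z_i)\le4\Lambda}(1+o_{ik}/\eta)\Big).$$

By (4), the double sum has $O(\Lambda N)$ terms. In each, $\kappa_i([k,k+1])$ is a subinterval of the run, of length at most one, within $O(\Lambda)$ of $k$. Only $O(\Lambda)$ of these intervals leave $[a,b]$, and they contribute $O(\Lambda/\eta)$. Each of the others is a point or is covered by the closures of two pieces $J$, and each piece is used $O(\Lambda)$ times. By (4) again, the double sum is $O(\Lambda^2N)$. ∎

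## 3 Pointwise Order Reduction

**Theorem 1.** Let $D$ be a real Hurwitz polynomial of degree $n\ge1$. Let $z_0$ and $A$ be real, of sizes $p\times1$ and $p\times d$, with entries in $\mathcal R_D$. Suppose that a real $Q\in H^\infty(\mathbb C_+)^d$ gives

$$z=z_0+AQ,\qquad\|z\|_\infty\le1 .$$

For every $0<\varepsilon\le1$ and $\beta>0$ there is a real stable rational $\tilde Q$ with

$$\deg\tilde Q\le c(d,\beta)\,n\,\varepsilon^{-2d-\beta},$$

such that $\tilde z=z_0+A\tilde Q$ has the following property. For every $s\in\overline{\mathbb C}_+$ there is $s'\in\mathbb C_+$ with

$$|\tilde z(s)-z(s')|\le\varepsilon,\qquad\rho_D(s,s')\le\varepsilon. \tag{8}$$

The constant $c(d,\beta)$ depends only on $d$ and $\beta$.

*Proof.* We may assume $\beta<1$.

*Step 1: normalization.* Choose $\delta>0$ with $\delta\|Q\|_\infty\le1$. The matrix below has full column rank on $\overline{\mathbb C}_+$, so it has a real inner–outer factorization [15, Ch. 13]

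$$\begin{pmatrix}1&0\\ z_0&A\\ 0&\delta I\end{pmatrix}=\Theta U .$$

Here $\Theta,U,U^{-1}$ are stable of McMillan degree at most $(d+1)n$, and $\Theta$ is an isometry on the axis. Put $q_0=\frac12U\binom1Q$. Then $2\Theta q_0=(1,z,\delta Q)$, so $\|q_0\|_\infty\le1$.

Multiply $D$ by the denominator of $\Theta$. Its degree remains $O(n)$, and $\rho_D$ can only increase.

Let $\mu$ be the self-map of the half plane that corresponds to a dilation of the unit disc by a factor slightly less than one. Since $\mathcal R_D$ is finite dimensional, we can arrange $\rho_D(\zeta,\mu(\zeta))\le\eta$ everywhere. The function $q=q_0\circ\mu$ is real and continuous at infinity.

It suffices to find a real stable rational $\tilde q$, of degree $O(n\eta^{-2d-3\beta})$, such that for each $\zeta$ there is $\zeta'$ with

$$|\tilde q(\zeta)-q(\zeta')|+\rho_D(\zeta,\zeta')\lesssim\eta. \tag{9}$$

Indeed, write $2U^{-1}\tilde q=\binom{h_0}{h_1}$ with $h_0$ scalar. Then

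$$2\Theta\tilde q=(h_0,\ z_0h_0+Ah_1,\ \delta h_1).$$

By (1) and (9), its value at $\zeta$ is within $O(\eta)$ of the value of $(1,z,\delta Q)$ at $\mu(\zeta')$. In particular $\|h_0-1\|_\infty\lesssim\eta$. So $\tilde Q=h_1/h_0$ is stable, and it satisfies (8) if $\eta$ is a small constant multiple of $\varepsilon$. Replacing $\beta$ by $\beta/3$ gives the stated degree.

*Step 2: a nearly analytic function.* Take $E$ from Lemma 5. Choose $R_E^+$ so large that $|q-q(\infty)|\le\eta$ for $|\zeta|\ge R_E^+/4$. For each cluster $Y$, use the coordinate $\zeta=x_Y+je^\lambda$ and put

$$a=\log R_Y^-+18\Lambda,\qquad b=\log R_Y^+-18\Lambda .$$

The set $\Sigma'$ of Lemma 7 corresponds to a subset of $\mathcal A_Y$. By Lemma 5, this subset has $\rho_D$-diameter $O(\eta)$.

The first row $\theta$ of $\Theta$ satisfies $\theta q=\frac12+O(\eta)$. On $\Sigma'$ it is within $O(\eta)$ of a constant row, whose norm must be at least $1/3$. So $q([a,b])$ lies in the unit ball and within $O(\eta)$ of an affine subspace of complex dimension $d$. Lemma 7 therefore applies with $N\asymp\eta^{-2d}$.

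Replace $q$ by $\hat q$ in each neck with $x_Y\ge0$, and by the mirror image of this replacement in the necks with $x_Y<0$. Pass smoothly to the constant $q(\infty)$ over $R_E^+/4\le|\zeta|\le R_E^+/2$, using a radial cutoff. Call the resulting real function $q^\sharp$. It satisfies $|q^\sharp|\le1$ and $|\nabla^mq^\sharp|\lesssim y^{-m}$ for $m\le L$.

The function $\ell_0$ is positive, even and 1-Lipschitz. Hence there is a smooth even $\ell\asymp\ell_0$ with $|\ell^{(m)}|\lesssim\ell^{1-m}$ for $m\le L$. One may take the symmetrized regularized distance to $\{y\ge\ell_0(x)\}$ [17, Ch. VI]. Define

$$\varphi(x+jy)=x+j\big(y+\eta^2(\ell(x)-y)_+\big),\qquad G=q^\sharp\circ\varphi .$$

The range of $\varphi$ is $\{y\ge\eta^2\ell(x)\}$. In the part $\Sigma'$ of a neck, points of this set satisfy $y\gtrsim\eta^2|\zeta-x_Y|$. Indeed, either $y\ge|\zeta-x_Y|/2$, or $\operatorname{dist}(x,E)\gtrsim|\zeta-x_Y|$. So part 2 of Lemma 7 applies to these points.

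By Lemma 5, $\rho_D(\zeta,\varphi(\zeta))\lesssim\eta^2$. It follows that (9) holds with $G$ in place of $\tilde q$.

By the chain rule, $\bar\partial G$ is a sum of two terms. The term containing $\bar\partial\varphi$ vanishes for $y>\ell(x)$. Elsewhere it is

$$\lesssim\frac{\eta^2}{\max(y,\eta^2\ell(x))}\le\frac{\eta}{\sqrt{y\,\ell(x)}} ,$$

so its integral over each vertical line is $O(\eta)$.

The term containing $\bar\partial q^\sharp$ is supported in the necks, and is $O(\eta/|\zeta-x_Y|)$ on $\mathcal A_Y$. Here we use that $\varphi$ moves the points concerned by only $O(\eta^2|\zeta-x_Y|)$. By Lemma 6, $G$ satisfies the hypotheses of Lemma 3 with $O(\eta)$ in place of $\eta$.

*Step 3: counting coefficients.* Let $F(x)=G(x)=q^\sharp(x+j\eta^2\ell(x))$ and $c_I=c_I(F)$. We claim that

$$\sum_I|c_I|^\beta\lesssim n\,\Lambda^2\eta^{-2d-\beta}. \tag{10}$$

By Taylor's formula and the vanishing moments,

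$$|c_I|\lesssim\min\Big(1,\ |I|^L\sup_{I^*}|F^{(L)}|\Big).$$

Each small interval lies in a maximal small interval $J$. The parent of $J$ is large, so $\ell\asymp|J|$ on $J^*$. Suppose $|F^{(L)}|\lesssim(V/|J|)^L$ on $J^*$, with $V=0$ or $V\ge1$. Since $L\beta\ge2$,

$$\sum_{I\subset J}|c_I|^\beta\lesssim\sum_{k\ge0}2^k\min(1,V2^{-k})^2\lesssim V. \tag{11}$$

We charge this sum to the parent of $J$. The value $V=\eta^{-2}$ is always admissible. Thus the exceptional intervals of Lemma 6, together with their charges, contribute $O(n\Lambda\eta^{-2})$.

Every other large $I$ belongs to a cluster $Y$ as in Lemma 6, and each cluster has $O(1)$ such intervals of each length. First suppose $a+\Lambda\le\log|I|\le b-\Lambda$, which always holds if $Y\ne E$.

For a small child $J$ of $I$ we have $|x-x_Y|\asymp|I|$ on $J^*$. In (11) we may therefore take for $V$ the largest $V_k$ with $k=\log|I|+O(1)$. These charges sum to $O(\sum V_k)$.

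To bound $c_I$ itself, choose a constant $t_0\geq 1$ with $I^*\subset\{|x-x_Y|\le t_0|I|\}$. Let $k$ be the last index below $\log(t_0|I|)+2$ with $V_k\ne0$, or let $k=a$ if there is none. Then $F$ takes a single value on the part of $I^*$ where $|x-x_Y|\ge e^{k+2}$. Since $\psi$ has mean zero,

$$|c_I|\lesssim\min(1,e^k/|I|).$$

For each $k$, the $\beta$th powers of these bounds sum to $O(1)$. So the intervals under discussion contribute

$$O\Big(1+\sum V_k\Big)=O(\Lambda^2\eta^{-2d-\beta})$$

per cluster, and there are $O(n)$ clusters.

There remain the intervals with $Y=E$ and $\log|I|>b-\Lambda$. Of these, $O(\Lambda)$ have $|I|\le e^\Lambda R_E^+$, and they contribute $O(\Lambda\eta^{-2})$. The longer ones carry no charge and satisfy $|c_I|\lesssim R_E^+/|I|$, so they contribute $O(1)$. This proves (10).

*Step 4: a rational function.* Apply Lemma 4 to each component of $F$. By (10), $F$ is within $O(\eta)$ on $\mathbb R$ of a rational $R$ of degree $O(n\eta^{-2d-3\beta})$. By Lemma 3, $R$ is within $O(\eta)$ of $H^\infty$. Part 2 of Lemma 2 then gives a stable rational $\tilde q$, with the same bound on its degree, such that $|\tilde q-F|\lesssim\eta$ on $\mathbb R$.

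Since $F$ is real, we may replace $\tilde q(\zeta)$ by its average with $\overline{\tilde q(-\bar\zeta)}$. This at most doubles the degree. By Lemma 3, $|\tilde q-G|\lesssim\eta$ on all of $\overline{\mathbb H}$. Hence (9) holds, and it extends to infinity by continuity. ∎

**Corollary 1.** In Theorem 1, let $\Omega\subset\mathbb C^p$ be any set that contains the closed $\varepsilon$-ball about every value of $z$ on $\mathbb C_+$. Then $\tilde z(s)\in\Omega$ for all $s\in\overline{\mathbb C}_+$.

We now turn to the lower bound. The next lemma is a variant of the classical inequalities that bound the variation of a rational function by its degree; see [14, Ch. 6].

**Lemma 8.** Let $r$ be a scalar rational function of degree $k\ge1$ with no poles on $[0,\infty]$. Then, with an absolute constant,

$$\int_0^\infty|r'(u)|\,du\lesssim k\sup_{u>0}|u\,r'(u)| .$$

*Proof.* Let $v(u)=ur'(u)$, normalized so that $|v|\le1$ on the positive axis. Let $p_1,\dots,p_k$ be the poles of $r$, and put

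$$t_i=\log|p_i|,\qquad U(t)=\sum_ie^{-|t-t_i|/2}.$$

Multiply $v(\xi^2)$, $\xi\in\mathbb H$, by the Blaschke product with double zeros at the points $\sqrt{p_i}\in\mathbb H$. The product is analytic and bounded by one. On $|\xi|^2=e^t$, the $i$th Blaschke factor has modulus at least

$$\frac{1-e^{-|t-t_i|/2}}{1+e^{-|t-t_i|/2}}.$$

So $|v|\lesssim1$ on the whole circle $|u|=e^t$ whenever $U(t)<1/2$.

The set $\{U\ge1/2\}$ has measure at most $8k$, so it contributes at most $8k$ to $\int|v(e^t)|\,dt$. Its complement has at most $k+1$ components, because $U$ is convex between the $t_i$.

Each component $(t_-,t_+)$ gives an annulus on which $v$ is analytic and $O(1)$. The constant Laurent coefficient of $v$ is zero, since $v/u$ is a derivative. Hence $|v(e^t)|\lesssim e^{t_--t}+e^{t-t_+}$, and the component contributes $O(1)$. ∎

**Theorem 2.** For each $d\ge1$ there are $c(d)>0$ and $\varepsilon_0(d)>0$ with the following property. For every $n\ge2$ and $0<\varepsilon\le\varepsilon_0(d)$ there are $D,z_0,A,Q$ as in Theorem 1 such that

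$$\deg\tilde Q\ge c(d)\,n\,\varepsilon^{-2d}$$

for every stable rational $\tilde Q$ for which all values of $z_0+A\tilde Q$ on $\mathbb C_+$ lie within $\varepsilon$ of $z(\mathbb C_+)$.

*Proof.* Let $h=1000\varepsilon$, and use the lattice $h\mathbb Z^{2d}\subset\mathbb C^d$. Start at $0$ and step to $jhe_1$. Then visit, once each, all points of a lattice cube with this corner, contained in $\{\Im z_1\ge h,\ |z|\le1/2\}$ and of side $\asymp1$.

Adjoin the complex conjugate path. We obtain a simple lattice path $\Gamma$ with $N\asymp\varepsilon^{-2d}$ edges. Parametrize it on $[-1,1]$ so that $\Gamma(-t)=\overline{\Gamma(t)}$. Choose a polynomial $P$ within $\varepsilon/2$ of $\Gamma$ on $[-1,1]$, with $P(-\bar t)=\overline{P(t)}$.

The map $u=-j(s+j)/(s-j)$ is an automorphism of $\mathbb C_+$, and $u(\bar s)=1/\overline{u(s)}$. Hence

$$z(s)=P\big(\sin(\kappa\log u)\big)$$

is real. For small $\kappa>0$ its range is within $\varepsilon$ of $\Gamma$, so $\|z\|_\infty\le1$.

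Take as nodes the points with $\log u=\pm(2k-1)\pi/(2\kappa)$, $1\le k\le\lfloor n/2\rfloor$. They form a set closed under conjugation in $s$. Along the ray $u>0$, the values of $z$ at the nodes alternate between $P(1)$ and $P(-1)$.

Let $B$ be the real Blaschke product vanishing at the nodes. Let $D$ be its denominator, multiplied by $s+1$ if $n$ is odd. Choose a real $z_0$, with entries in $\mathcal R_D$, that agrees with $z$ at the nodes. Put $A=BI_d$ and $Q=(z-z_0)/B$.

Let $\tilde z=z_0+A\tilde Q$ be as in the statement. It agrees with $z$ at the nodes, and its range is within $2\varepsilon$ of $\Gamma$.

Removing the ball of radius $h/10$ about the midpoint of any edge disconnects the $2\varepsilon$-neighbourhood of $\Gamma$ and separates its ends. So, between consecutive nodes on the ray, $\tilde z$ meets all $N$ of these balls. They are at least $h/2$ apart. Therefore

$$\int_0^\infty|d\tilde z/du|\,du\gtrsim nNh. \tag{12}$$

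Next we bound the derivative by the rescaling argument of Bloch and Brody [18]. Regard $\tilde z$ as a function $F$ on the unit disc, and let $b=\sup(1-|w|^2)|F'(w)|$, which is finite. After an automorphism of the disc, $|F'(0)|\ge b/2$, and

$$|F(w)-F(0)-F'(0)w|\lesssim b|w|^2\qquad(|w|\le1/4).$$

Suppose $b/h$ exceeds a large absolute constant. On $|w|=h/(10|F'(0)|)$ the error is then at most $\varepsilon$. So a round circle of radius $h/10$ lies within $0.003h$ of $\Gamma$.

Nonadjacent edges of $\Gamma$ are at least $h$ apart, so at most two edges come this close to the circle. The $0.003h$-neighbourhood of a line covers less than a quarter of the circle. This is a contradiction, and hence $b\lesssim h$.

By conformal invariance, $|u\,d\tilde z/du|\lesssim h$ for $u>0$. Each component of $\tilde z$ has degree at most $n+\deg\tilde Q$. Lemma 8 and (12) give $nN\lesssim n+\deg\tilde Q$, which proves the theorem for small $\varepsilon$. ∎

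## 4 Further Extensions and Applications

### 4.1 Index of Strict Positive Realness

Consider the interval plant $g/f$, with $g\in K^m(s)$ and $f\in K^n(s)$, and a real proper controller $C=c_1/c_0$ of order $\deg c_0$. We say that $C$ is *robustly stabilizing* if $c_0f+c_1g$ is Hurwitz of degree $n+\deg c_0$ for all members. Put

$$T=\frac{c_1g}{c_0f+c_1g},\qquad S=1-T .$$

Fix real stable weights $W_1,W_2$ of order at most $n$ and norm at most one. Define the closed loop index of strict positive realness and the robust performance level by

$$\gamma(C)=\min_{f,g}\inf_\omega\Re T(j\omega),\qquad J(C)=\max_{f,g}\sup_\omega\big(|W_1S|+|W_2T|\big)(j\omega).$$

Define the *vertex gain* by

$$M(C)=\max_{f,g,i,k}\ \max\left\{\Big\|\frac{c_0f_{ik}}{c_0f+c_1g}\Big\|_\infty,\ \Big\|\frac{c_1g_{ik}}{c_0f+c_1g}\Big\|_\infty\right\}.$$

It is finite for every robustly stabilizing $C$. For a single plant it equals $\max(\|S\|_\infty,\|T\|_\infty)$.

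**Theorem 3.** Let $C$ be robustly stabilizing, and let $M\ge\max(1,M(C))$. For every $0<\varepsilon\le1$ and $\beta>0$ there is a robustly stabilizing $\tilde C$ of order at most

$$c(\beta)\,n\,(M^3/\varepsilon)^{2+\beta} \tag{13}$$

such that

$$\gamma(\tilde C)\ge\gamma(C)-\varepsilon,\qquad J(\tilde C)\le J(C)+\varepsilon,\qquad M(\tilde C)\le M+\varepsilon .$$

*Proof.* Write $\hat f=f/(s+1)^n$ and $\hat g=g/(s+1)^n$. Let $f_0,g_0$ be the centres of the two families. They are the averages of the Kharitonov polynomials. The stable functions

$$(X_1,X_2)=\frac{(s+1)^n}{c_0f_0+c_1g_0}\,(c_0,c_1)$$

satisfy $X_1\hat f_0+X_2\hat g_0=1$. Thus $f_0$ and $g_0$ have no common zero in the closed right half plane. Pole placement gives a real stable solution $(X_1^0,X_2^0)$ of the same identity with degree $O(n)$. With $Q=X_1^0X_2-X_2^0X_1$ we have

$$X_1=X_1^0-Q\hat g_0,\qquad X_2=X_2^0+Q\hat f_0 .$$

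Let $z$ be the vector of the eight functions $X_1\hat f_{ik}$ and $X_2\hat g_{ik}$. It is affine in the scalar $Q$, with data of degree $O(n)$, and $\|z\|_\infty\le3M$. Its components sum to $4$, so at every point one of them has modulus at least $1/2$.

Put $\theta=\varepsilon/(40M^2)$. Apply Theorem 1 to $z/(3M)$, with $d=1$ and accuracy $\theta/(3M)$, including the denominators of $W_1,W_2$ in $D$. Let $\tilde X_1,\tilde X_2$ correspond to $\tilde Q$.

Fix a member $(f,g)$ and a frequency $\omega$, possibly infinite, and let $s'$ correspond to $j\omega$ in (8). By Lemma 1 there are convex combinations $f^*,g^*$ of the Kharitonov polynomials with $\hat f^*(j\omega)=\hat f(j\omega)$ and $\hat g^*(j\omega)=\hat g(j\omega)$. They are members of the families. Set

$$e=(X_1\hat f^*+X_2\hat g^*)(s'),\qquad\tilde e=(\tilde X_1\hat f+\tilde X_2\hat g)(j\omega).$$

Then $|\tilde e-e|\le2\theta$. By the definition of $M(C)$ and the maximum principle, every component of $z(s')$ has modulus at most $M|e|$. Hence $|e|\ge1/(2M)$ and $|\tilde e|\ge1/(4M)$.

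So $\tilde X_1\hat f+\tilde X_2\hat g$ has no zero on the extended axis, for any member. It equals one at the centre. By continuity and the argument principle, it has no zero in $\overline{\mathbb C}_+$.

Let $v$ be any convex combination of components of $z(s')$, and let $\tilde v$ be the same combination for $\tilde z(j\omega)$. Then

$$\Big|\frac{\tilde v}{\tilde e}-\frac ve\Big|\le\frac{\theta+2M\theta}{|\tilde e|}\le12M^2\theta .$$

Taking single components gives the bound on the vertex gain. The same estimate shows that the new $S$ and $T$ of $(f,g)$ at $j\omega$ are within $12M^2\theta$ of the old $S$ and $T$ of $(f^*,g^*)$ at $s'$. Also $|W_i(j\omega)-W_i(s')|\le\theta$.

Since $\Re T$ is harmonic and $|W_1S|+|W_2T|$ is subharmonic, the maximum principle shows that $\gamma$ decreases by at most $12M^2\theta$ and $J$ increases by at most $26M^2\theta$. Both numbers are less than $\varepsilon$.

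If $\tilde X_1(\infty)=0$, then $\hat g_0(\infty)\ne0$. Adding a sufficiently small real constant to $\tilde Q$ then makes $\tilde X_1(\infty)\ne0$ and preserves the conclusions. Finally, write $\tilde X_1,\tilde X_2$ over a common Hurwitz denominator. Their numerators define a proper, robustly stabilizing controller of order $O(n)+\deg\tilde Q$. ∎

**Example 1.** Linear growth in $n$ is needed in Theorem 3 even for fixed $M$ and a single plant. For the plant $1/s^n$, the polynomial $c_0s^n+c_1$ can be Hurwitz only if $\deg c_1\ge n-1$. So every stabilizing controller has order at least $n-1$.

On the other hand, take

$$T=\Big(1-\frac{s^n}{(s+1)^n}\Big)\frac{R^n}{(s+R)^n}+\frac{p_R(s)}{(s+1)^{2n}},$$

where $\deg p_R<n$ and $p_R$ is chosen so that $1-T=O(s^n)$ at zero. As $R\to\infty$ we have $p_R\to0$. For large $R$, the controller $s^nT/(1-T)$ is therefore proper and stabilizing, with $M(C)\le4$.

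### 4.2 Multivariable Closed Loop Systems

Consider a real generalized plant with $n\ge1$ states, $n_u$ controls and $n_y$ measurements, and with no feedthrough from controls to measurements. Put $d=n_un_y$. Let $H$ be the closed loop transfer matrix of the remaining channels, whose number is arbitrary.

**Theorem 4.** Suppose an internally stabilizing controller gives $\|H\|_\infty\le M$, where $M\ge1$. Let $\beta>0$.

1) For $0<\varepsilon\le1$, there is an internally stabilizing controller of order at most $c(d,\beta)\,n\,(M/\varepsilon)^{2d+\beta}$ whose closed loop matrix $\tilde H$ has every value on $\overline{\mathbb C}_+$ within $\varepsilon$ of a value of $H$ on $\mathbb C_+$.

2) Let $\boldsymbol\Delta$ be any set of constant complex matrices of norm at most one. Suppose that $(I-H\Delta)^{-1}$ is stable with norm at most $M$ for every $\Delta\in\boldsymbol\Delta$. Then an internally stabilizing controller of order at most $c(d,\beta)\,n\,M^{4d+\beta}$ makes every $(I-\tilde H\Delta)^{-1}$ stable with norm at most $2M$.

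*Proof.* By [7], some stabilizing controller of order at most $n$ gives a closed loop matrix $H_0$ with $\|H_0\|_\infty<2M$. By the Youla parametrization [15, Ch. 12],

$$H=H_0+T_2QT_3,$$

where $Q$ is stable of size $n_u\times n_y$, and $T_2,T_3$ are stable of order at most $n$. Conversely, each real stable rational $\tilde Q$ gives an internally stabilizing controller of order $O(n+\deg\tilde Q)$.

The matrix $T_2QT_3$ has rank at most $d$, so its Frobenius norm is at most $3M\sqrt d$. Apply Theorem 1 to the vector of its entries divided by $3M\sqrt d$, with accuracy $\varepsilon/(5M\sqrt d)$, including the denominator of $H_0$ in $D$. By (8) and (1),

$$\|\tilde H(s)-H(s')\|\le\tfrac35\varepsilon+\tfrac25\varepsilon=\varepsilon .$$

This proves 1).

For 2), apply 1) with $\varepsilon=1/(2M)$ and with $\beta/2$ in place of $\beta$. The least singular value of $I-H(s')\Delta$ is at least $1/M$. Hence that of $I-\tilde H(s)\Delta$ is at least $1/(2M)$ throughout $\overline{\mathbb C}_+$. ∎

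Part 2 covers $\mu$-synthesis with any combination of real, complex and repeated blocks, including a performance block. For given $n$, $d$ and $M$, the bound does not depend on the number or the sizes of the blocks.

### 4.3 Robust Absolute Stability

Return to the interval plant. Close the negative feedback loop around $Cg/f$ through a memoryless time-varying nonlinearity with

$$\Phi(t,0)=0,\qquad\sigma^2\le\sigma\Phi(t,\sigma)\le(1+k)\sigma^2,\qquad k>0. \tag{14}$$

**Lemma 9** (circle criterion [19]). If $T$ is stable and $1/k+\inf_\omega\Re T(j\omega)>0$, then the negative feedback loop of $T$ is absolutely stable in the sector $[0,k]$.

**Theorem 5.** Suppose a robustly stabilizing controller $C$, of any order, satisfies $M(C)\le M$ and $1/k+\gamma(C)\ge2\varepsilon$, where $M\ge1$ and $0<\varepsilon\le1$. Then one controller of order at most (13) makes the loop absolutely stable in the sector (14) for every member of the interval plant.

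*Proof.* Take $\tilde C$ from Theorem 3. The nonlinearity $\Phi(t,\sigma)-\sigma$ lies in the sector $[0,k]$, and it is in negative feedback with the stable function $T$ of the new loop. Since $1/k+\gamma(\tilde C)\ge\varepsilon$, Lemma 9 applies to every member. ∎

## 5 Conclusions

For pointwise specifications met with relative margin $\varepsilon$, with $d$ free stable parameters and data of order $n$, the worst-case order needed lies between constant multiples of $n\varepsilon^{-2d}$ and $n\varepsilon^{-2d-\beta}$, for every $\beta>0$. The constants do not depend on the coefficients. For interval plants with bounded vertex gain, a controller of order $O(n)$ therefore retains robust stability and, to fixed accuracy, the positive realness index, the robust performance level and the circle criterion margin.

These are existence results, and we have not computed the constants. The lower bound concerns general pointwise specifications, so the powers of $M$ and $\varepsilon$ in Section 4 may be improvable for the particular problems treated there. We do not know whether $\beta$ can be taken to be zero in Theorem 1.
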